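\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\St}{\mathcal S}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\tr}{^{\mathsf T}}

\title{Block Length and Complexity of\\ 0-1 Arbitrarily Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arbitrarily varying channels whose transition probabilities are all $0$ or $1$ (0-1 AVCs) connect jamming with zero-error communication. Boche and Deppe showed that their average error capacity is computable. We determine how long a deterministic code may have to be before a positive capacity can be used at all. Fix an average error probability $0<\lambda<1/4$. Let $N(a,b)$ be the length of the shortest code with at least two messages, in the worst case over all 0-1 AVCs with positive capacity, at most $a$ inputs and at most $b$ outputs. We show that $N(2,b)=1$ and $N(3,b)=\Theta(b^2\log b)$, whereas $N(a,b)=2^{\Theta(a^2b\log a)}$ for all $a\ge4$ and all $b$ above a constant. The channels in the last lower bound have capacity at least $5/4$ bits. The structure of the problem changes at the same point. With three inputs, the capacity vanishes if and only if an associated digraph has a cycle. With four inputs, every rational polytope occurs, up to affine isomorphism, as the set of symmetrizers, and deciding positivity is P-complete. In particular, the symmetrizability criterion used by Boche and Deppe holds for at most three inputs and fails for four, although their computability theorem remains true.
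\end{abstract}

\section{Introduction}

The arbitrarily varying channel (AVC) of Blackwell, Breiman and Thomasian \cite{BBT} models a jammer who selects a channel state for every transmitted letter. In a 0-1 AVC the output is a function of the input and the state, so the channel is a finite table. Ahlswede \cite{A70} proved that the maximal error capacities of these channels are exactly the zero-error capacities of Shannon \cite{S56}. Boche and Deppe \cite{BD} examined this correspondence with the theory of Turing machines. They showed that the maximal error capacity of 0-1 AVCs is computable if and only if the Shannon capacity of graphs is, and that the average error capacity $C_{av}$ of 0-1 AVCs is computable. The restriction to tables matters, because for AVCs with computable real entries it is undecidable whether $C_{av}=0$ \cite{BSP}.

This paper asks how far the positive result on $C_{av}$ can be strengthened. A user of the channel needs a code as well as the value of the capacity, so the first question is how long a code must be. For general AVCs no bound in terms of the alphabets exists, since the entries may be arbitrarily close to those of a channel of capacity zero. A table has no such small parameter. Under the maximal error criterion, a 0-1 AVC of positive capacity even has two inputs that cannot be confused, so one letter carries a bit.

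The average error criterion behaves very differently. For fixed error probability $0<\lambda<1/4$, we determine the worst-case length $N_\lambda(a,b)$ of the shortest deterministic code with at least two messages, over 0-1 AVCs with $C_{av}>0$, at most $a$ inputs and at most $b$ outputs:
\[
N_\lambda(2,b)=1,\qquad N_\lambda(3,b)=\Theta(b^2\log b),\qquad
N_\lambda(a,b)=2^{\Theta(a^2b\log a)}\quad(a\ge4).
\]
The last statement holds for all $b$ above a constant that does not depend on $a$. Its lower bound is not caused by a small capacity: the channels have $C_{av}\ge5/4$. For a fixed, sufficiently large output alphabet, they are tables of $O(a^2)$ bits that need block length $2^{\Omega(a^2\log a)}$.

We also locate the complexity of deciding $C_{av}>0$. It is a cycle test for three inputs and is P-complete for four. The proof in \cite[Section~4]{BD} relies on the claim that a symmetrizable 0-1 AVC always has a symmetrizer whose nonzero entries are all equal. We prove this claim for at most three inputs and disprove it for four.

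The positivity criterion for $C_{av}$ is due to Ericson \cite{E85} and to Csisz\'ar and Narayan \cite{CN88}. Kosut and Kliewer \cite{KK18} gave finite block length bounds for a given AVC, and Seitz and N\"otzel \cite{SN25} studied a relaxation of symmetrizability that can be tested in polynomial time. We know of no earlier worst-case length bound or hardness result for 0-1 AVCs. Our constructions borrow from two other areas. Copying variables, adding complementary variables and expanding coefficients in binary are devices from the universality theorems of De Loera and Onn \cite{DO06} for transportation polytopes and of Pr\r{u}\v{s}a and Werner \cite{PW15} for local marginal polytopes. Hadamard matrices were used by Alon and V\~u \cite{AV97} to obtain extremely ill-conditioned 0-1 matrices. The main new step is to let all inputs of a class share their states, which makes a channel enforce linear equations between whole matrices.

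Section~\ref{basic} contains the definitions, and Section~\ref{bounds} gives general bounds on the block length. Section~\ref{three} treats at most three inputs and Section~\ref{four} treats four or more. In Section~\ref{complexity} we consider algorithmic complexity. Section~\ref{conclusion} concludes.

\section{Basic Definitions and Results}\label{basic}

All alphabets are finite and nonempty, $\log$ has base $2$, and $[m]=\{1,\dots,m\}$. The symbol $\Theta$ has its asymptotic meaning. We write $d(P,Q)=\frac12\|P-Q\|_1$ for the total variation distance and $C(V)$ for the capacity of a discrete memoryless channel $V$.

\begin{Definition}
A \emph{0-1 AVC} $\W$ with inputs $\X$, states $\St$ and outputs $\Y$ is given by a map $f:\X\times\St\to\Y$. The input $x^n$ and the state sequence $s^n$ produce the output $f^n(x^n,s^n)=(f(x_t,s_t))_{t=1}^n$. For a distribution $q$ on $\St$, we put $W_q(y|x)=\sum_{s:f(x,s)=y}q(s)$.
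\end{Definition}

States that induce the same map $\X\to\Y$ can be merged, so for upper bounds we may assume $|\St|\le|\Y|^{|\X|}$.

\begin{Definition}
An \emph{$(n,M)$ code} consists of words $u_1,\dots,u_M\in\X^n$ and pairwise disjoint sets $\D_1,\dots,\D_M\subset\Y^n$. Its \emph{average error} is
\[
\bar\lambda=\max_{s^n\in\St^n}\frac1M\,\bigl|\{i: f^n(u_i,s^n)\notin\D_i\}\bigr|.
\]
The capacity $C_{av}(\W)$ is the supremum of $\liminf_n\frac1n\log M_n$ over all sequences of $(n,M_n)$ codes whose average error tends to $0$.
\end{Definition}

\begin{Definition}
For a channel $U$ from $\X$ to $\St$ and $x,x'\in\X$, let
\[
U_{x,x'}(y)=\sum_{s:f(x,s)=y}U(s|x').
\]
The \emph{defect} of $U$ is $\delta(U)=\max_{x,x'}d(U_{x,x'},U_{x',x})$. We call $U$ a \emph{symmetrizer} if $\delta(U)=0$, and we call $\W$ \emph{symmetrizable} if it has a symmetrizer. A symmetrizer is \emph{uniform} if all its nonzero entries are equal.
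\end{Definition}

\begin{Theorem}[Ahlswede \cite{A78}, Ericson \cite{E85}, Csisz\'ar and Narayan \cite{CN88}]\label{CN}
If $\W$ is symmetrizable, then $C_{av}(\W)=0$. Otherwise $C_{av}(\W)=\min_qC(W_q)>0$.
\end{Theorem}

\begin{Definition}
Let $0<\lambda<1$ and $C_{av}(\W)>0$. We denote by $n_\lambda(\W)$ the least $n$ for which there is an $(n,M)$ code with $M\ge2$ and $\bar\lambda\le\lambda$. For $a,b\ge2$, let $N_\lambda(a,b)$ be the maximum of $n_\lambda(\W)$ over all 0-1 AVCs with $|\X|\le a$, $|\Y|\le b$ and $C_{av}(\W)>0$.
\end{Definition}

\section{General Bounds on the Block Length}\label{bounds}

We begin with an approximate form of Ericson's argument \cite{E85}.

\begin{Lemma}\label{converse}
Consider an $(n,M)$ code with $M\ge2$. Let $S_1,\dots,S_M$ be random state sequences, and let $P_{ij}$ be the law of $f^n(u_i,S_j)$. If $d(P_{ij},P_{ji})\le\varepsilon$ for all $i<j$, then $\bar\lambda\ge(1-\varepsilon)/4$. In particular, if $C_{av}(\W)>0$, then every channel $U$ from $\X$ to $\St$ satisfies
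\begin{equation}\label{lower}
n_\lambda(\W)\ge\frac{1-4\lambda}{\delta(U)}.
\end{equation}
\end{Lemma}

\begin{proof}
We may assume $\varepsilon\le1$. For $i<j$ we have
\[
P_{ij}(\D_i^c)+P_{ji}(\D_j^c)\ge P_{ij}(\D_i^c)+P_{ji}(\D_i)\ge1-\varepsilon .
\]
Hence $M^2\bar\lambda\ge\sum_{i,j}P_{ij}(\D_i^c)\ge\binom M2(1-\varepsilon)$, which gives the first claim. For the second, draw the letters of $S_j$ independently from the distributions $U(\cdot|u_{j,t})$. Then $P_{ij}=\prod_tU_{u_{i,t},u_{j,t}}$, so we can take $\varepsilon=n\delta(U)$.
\end{proof}

For the opposite direction we use the dual of the symmetrizability equations.

\begin{Definition}
A \emph{certificate of height $\beta$} for $\W$ is a function $g:\X^2\times\Y\to[-\beta,\beta]$ such that $g(x,x',y)=-g(x',x,y)$ for all $x,x',y$, and
\begin{equation}\label{cert}
\sum_{x\in\X}g\bigl(x,x',f(x,s)\bigr)\ge1\qquad\text{for all }x'\in\X,\ s\in\St.
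\end{equation}
\end{Definition}

\begin{Lemma}\label{height}
A 0-1 AVC that is not symmetrizable has a certificate of height $|\X|^{\rho/2}$, where $\rho=\min\bigl\{\binom{|\X|}2|\Y|,\ |\X||\St|\bigr\}$.
\end{Lemma}

\begin{proof}
Order $\X$, and let $L$ be the matrix of the linear map
\[
U\mapsto\bigl(U_{x,x'}(y)-U_{x',x}(y)\bigr)_{x<x',\,y\in\Y},\qquad U\in\mathbb R^{\X\times\St}.
\]
If $LU=0$, then summation over $y$ shows that $\sum_sU(s|x)$ does not depend on $x$. A nonzero $U\ge0$ with $LU=0$ would therefore be a multiple of a symmetrizer. By Gordan's theorem \cite{Sch86}, the system $L\tr g\ge\mathbf 1$ is solvable. When $g$ is extended antisymmetrically, this system is \eqref{cert}.

Keep a maximal linearly independent set of columns of $L\tr$, of which there are at most $\rho$, and set the other coordinates of $g$ to zero. The remaining polyhedron is nonempty and has a vertex. This vertex solves a nonsingular square subsystem with right-hand side $\mathbf 1$. Each row of $L\tr$ has $|\X|-1$ nonzero entries, all equal to $\pm1$. In Cramer's rule, the numerators thus have modulus at most $|\X|^{\rho/2}$ by Hadamard's inequality, and the denominator is a nonzero integer.
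\end{proof}

A certificate yields a decoder that compares codewords in pairs. This gives a quantitative version of the positivity statement in \cite{CN88}.

\begin{Lemma}\label{coding}
Let $\W$ have a certificate $g$ of height $\beta$. Put $\gamma=1/(|\X|\beta)$ and $\ell=\lceil4\gamma^{-2}\ln(2|\St|)\rceil$. If $M\ge2$ and $n>8\gamma^{-2}\ln M$, then there is an $(n,M)$ code with $\bar\lambda\le4\ell/M$. Consequently,
\begin{equation}\label{upper}
n_\lambda(\W)\le1+8\gamma^{-2}\ln\lceil4\ell/\lambda\rceil .
\end{equation}
\end{Lemma}

\begin{proof}
Choose all letters $u_{i,t}$ independently and uniformly from $\X$, and set
\[
\D_i=\Bigl\{y^n:\ \sum_{t=1}^n g(u_{i,t},u_{j,t},y_t)>0\ \text{ for all }j\ne i\Bigr\}.
\]
These sets are disjoint because $g$ is antisymmetric.

Fix $s^n$, a set $\mathcal I\subset[M]$ with $\ell$ elements, and a map $j:\mathcal I\to[M]\setminus\mathcal I$. Consider
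\begin{equation}\label{sum}
\sum_{i\in\mathcal I}\sum_{t=1}^n g\bigl(u_{i,t},u_{j(i),t},f(u_{i,t},s_t)\bigr).
\end{equation}
Given the codewords outside $\mathcal I$, the $n\ell$ terms are independent and lie in $[-\beta,\beta]$. By \eqref{cert}, each has mean at least $1/|\X|$. Hoeffding's inequality shows that \eqref{sum} is nonpositive with probability at most $e^{-n\ell\gamma^2/2}$. There are at most $|\St|^n\cdot M^{2\ell}$ choices of $(s^n,\mathcal I,j)$, and both factors are smaller than $e^{n\ell\gamma^2/4}$. Hence there is a code for which all sums \eqref{sum} are positive.

Suppose that this code decodes at least $4\ell$ messages incorrectly under some $s^n$. For each such $i$, choose $j(i)\ne i$ for which the inner sum in \eqref{sum} is nonpositive. Colour all messages red or blue, independently and uniformly. With probability $1/4$, the message $i$ is red and $j(i)$ is blue. Some colouring therefore has $\ell$ incorrectly decoded messages with this property. They form a set $\mathcal I$ for which \eqref{sum} is nonpositive, a contradiction. The choice $M=\lceil4\ell/\lambda\rceil$ gives \eqref{upper}.
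\end{proof}

\begin{Theorem}\label{general}
For each $0<\lambda<1$ there is a constant $K_\lambda$ such that $N_\lambda(a,b)\le K_\lambda\,a^{a^2b}$ for all $a,b\ge2$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{height}, we can apply \eqref{upper} with $\gamma^{-2}\le a^{2+\binom a2b}\le a^{a^2b/2}$. Since we may assume $|\St|\le b^a$, the logarithm in \eqref{upper} is $O_\lambda(a^2b\log a)=O_\lambda(a^{a^2b/2})$.
\end{proof}

\section{0-1 AVCs with at Most Three Inputs}\label{three}

For $\X=\ZZ_3$ we associate with $\W$ a digraph $G_\W$ on the vertex set $\ZZ_3\times\Y$. For every pair $(x,s)$ it has an arc
\[
\bigl(x-1,f(x-1,s)\bigr)\longrightarrow\bigl(x,f(x+1,s)\bigr).
\]
Parallel arcs are allowed. The arcs with a given $x$ form a \emph{layer}.

\begin{Lemma}\label{cycle}
Let $\X=\ZZ_3$. If $G_\W$ has a directed cycle, then $\W$ has a uniform symmetrizer. Otherwise $\W$ is not symmetrizable and has a certificate of height $3|\Y|$.
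\end{Lemma}

\begin{proof}
Send the flow $U(s|x)$ along the arc $(x,s)$. The flow into the vertex $(x,y)$ is $U_{x+1,x}(y)$, and the flow out of it is $U_{x,x+1}(y)$. The symmetrizers are thus the nonnegative circulations with total flow $1$ in each layer. A directed cycle has the same number $\nu$ of arcs in each layer, and the flow $1/\nu$ along it is a uniform symmetrizer.

An acyclic digraph has no nonzero nonnegative circulation. Its vertices have a numbering $\varphi$ by $1,\dots,3|\Y|$ that increases along arcs. Put $g(x+1,x,y)=\varphi(x,y)$ and extend $g$ antisymmetrically. The left side of \eqref{cert} is then the increase of $\varphi$ along the arc $(x',s)$, which is at least $1$.
\end{proof}

\begin{Theorem}\label{small}
Fix $0<\lambda<1/4$. Then $N_\lambda(2,b)=1$ for all $b\ge2$, and $N_\lambda(3,b)=\Theta(b^2\log b)$ as $b\to\infty$.
\end{Theorem}

\begin{proof}
Let $\X=\{0,1\}$. If $f(0,s)=f(1,s')$ for some $s,s'$, then $U(s|1)=U(s'|0)=1$ defines a uniform symmetrizer. Otherwise one letter transmits a bit without error.

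For three inputs, we use Lemma~\ref{cycle} and \eqref{upper} with $\gamma^{-1}=9b$ and $|\St|\le b^3$. This gives $N_\lambda(3,b)=O(b^2\log b)$.

For the lower bound let $k=\lfloor b/2\rfloor-1\ge1$, $\St=\{-k,\dots,k\}$ and $\Y=\{-k,\dots,k+1\}$. We set $f(x,s)=f_x(s)$, where the maps $f_x:\ZZ\to\ZZ$ are
\[
f_0(z)=z,\qquad f_1(z)=-z,\qquad f_2(z)=z+1 .
\]
The means $\mu_x$ of the distributions $U(\cdot|x)$ of a symmetrizer would satisfy $\mu_1=-\mu_0$, $\mu_2=\mu_0+1$ and $-\mu_2=\mu_1+1$. These equations are inconsistent, so $C_{av}>0$. Consider an $(n,M)$ code with $M\ge2$ and $\bar\lambda\le\lambda$. We show that it has many messages and a small rate.

\emph{The number of messages.} Put $\tau(1,2)=2$, $\tau(2,1)=-2$, and $\tau(x,x')=0$ for all other pairs. Then
\begin{equation}\label{comm}
f_x(f_{x'}(z))=f_{x'}\bigl(f_x(z+\tau(x,x'))\bigr)\qquad(z\in\ZZ).
\end{equation}
Fix a positive integer $K$ with $(1-1/K)/4>\lambda$, and suppose that $KM^2\le k$. For $i<j$ let $\tau_{ij}=(\tau(u_{i,t},u_{j,t}))_{t=1}^n$, and let the $\xi_{ij}$ be independent and uniform on $[K]$. Define
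\[
Z=\sum_{i<j}\xi_{ij}\tau_{ij},\qquad S_j=\bigl(f_{u_{j,t}}(Z_t)\bigr)_{t=1}^n .
\]
Every letter of $S_j$ has modulus at most $KM(M-1)+1\le k$, so $S_j$ is a state sequence. By \eqref{comm}, the outputs $f^n(u_i,S_j)$ and $f^n(u_j,S_i)$ are the images of $Z+\tau_{ij}$ and of $Z$ under the same map. Adding $\tau_{ij}$ amounts to replacing $\xi_{ij}$ by $\xi_{ij}+1$, so their laws have distance at most $1/K$. Lemma~\ref{converse} gives $\bar\lambda>\lambda$, a contradiction. Hence $M>\sqrt{k/K}$, whatever the value of $n$.

\emph{The rate.} Let $q(s)=(k+1-|s|)^2/Q$ for $s\in\St$, where the normalizing constant satisfies $Q\ge2k^3/3$. The rows of $W_q$ are $q$, $q$ and $q'=q(\cdot-1)$. The $\chi^2$-divergence of each row from $(q+q')/2$ equals
\[
\sum_y\frac{(q(y)-q'(y))^2}{2(q(y)+q'(y))}
\le\sum_y\Bigl(\sqrt{q(y)}-\sqrt{q'(y)}\Bigr)^2=\frac{2k+2}{Q}\le\frac6{k^2}.
\]
Relative entropy in nats is at most the $\chi^2$-divergence, so $C(W_q)\le6(\log e)/k^2\le9/k^2$. Our code has average error at most $\lambda$ on $W_q$. Fano's inequality gives $(1-\lambda)\log M\le1+9n/k^2$. Together with $M>\sqrt{k/K}$, this yields $n=\Omega(k^2\log k)$.
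\end{proof}

\section{0-1 AVCs with Four or More Inputs}\label{four}

We now show that $4m$ inputs suffice to impose linear equations on $m\times m$ matrices. We write $I$ for the identity matrix and $J$ for the all-ones matrix.

\begin{Definition}
A \emph{matrix system of order $m$} has unknown $m\times m$ matrices $Z_1,\dots,Z_p$, the constant $Z_0=J$, and finitely many equations
\begin{equation}\label{form}
\sum_\alpha Z_{v_\alpha}B_\alpha=\sum_{\alpha'}A_{\alpha'}Z_{w_{\alpha'}}
\end{equation}
with given $m\times m$ 0-1 matrices $B_\alpha$ and $A_{\alpha'}$. One of the two sums may be empty, and every unknown must occur. The \emph{size} of the system is the total number $T\ge1$ of summands. An \emph{assignment} gives all entries of the unknowns values in $[0,1]$. Its \emph{residual} is the sum, over all equations and all entries, of the absolute difference between the two sides. A \emph{solution} is an assignment with residual $0$.
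\end{Definition}

Coefficients equal to $I$ are not written.

\begin{Lemma}\label{realize}
There is an absolute constant $c_0$ with the following property. For every matrix system of order $m$ and size $T$, there is a 0-1 AVC with $|\X|=4m$, $|\St|\le c_0mT$ and $|\Y|\le c_0T$, and an injective affine map $Z\mapsto U^Z$ from assignments to channels from $\X$ to $\St$, such that:
\begin{enumerate}
\item[(i)] the symmetrizers are exactly the channels $U^Z$ for which $Z$ is a solution;
\item[(ii)] $\delta(U^Z)$ is at most the residual of $Z$;
\item[(iii)] $C(W_q)\ge5/4$ for every distribution $q$ on $\St$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: a homogeneous system.} Let $\Pi$ be the matrix of an $m$-cycle. We regard $Z_0$ as an unknown, introduce unknowns $\bar Z_1,\dots,\bar Z_p$, and add the equations
\[
Z_0=\Pi Z_0,\qquad Z_0\Pi=Z_0,\qquad Z_v+\bar Z_v=Z_0\quad(1\le v\le p).
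\]
The first two make $Z_0$ a multiple of $J$. The nonnegative matrices that satisfy this extended system are therefore exactly the tuples
\begin{equation}\label{cone}
\theta\cdot(J,\ Z_1,\dots,Z_p,\ J-Z_1,\dots,J-Z_p)
\end{equation}
with $\theta>0$ and $Z$ a solution of the given system, together with the zero tuple.

\emph{Step 2: one copy for each summand.} For $0\le v\le p$, let $\kappa(Z_v)$ be the number of occurrences of $Z_v$ in the extended system. For $v\ge1$ put $\kappa(\bar Z_v)=\kappa(Z_v)$. Let $\K$ be the set of pairs $(Y,r)$, where $Y$ is an unknown of the extended system and $r\in\ZZ_{2\kappa(Y)}$. Then $|\K|=O(T)$. Put $\pi(Y,r)=(Y,r+1)$. For matrices $X_k$, $k\in\K$, the equations
\begin{equation}\label{copy}
X_k=X_{\pi(k)}\tr\qquad(k\in\K)
\end{equation}
say that the $X_{(Y,r)}$ with even $r$ have a common value, which we take as the value of $Y$, and that those with odd $r$ equal $Y\tr$.

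We assign distinct elements of $\K$ to the summands of the extended system. A left-hand summand $YB$ receives some $k=(Y,r)$ with $r$ even, and we write $B_k=B$. A right-hand summand $AY$ receives some $k=(Y,r)$ with $r$ odd, and we write $A_k=A$. In the presence of \eqref{copy}, an equation $e$ of the extended system reads
\begin{equation}\label{eqs}
\sum_{k\text{ on the left of }e}X_kB_k=\Bigl(\sum_{k\text{ on the right of }e}X_kA_k\tr\Bigr)\tr .
\end{equation}

\emph{Step 3: the channel.} Let $\X=\{0,1,2,3\}\times[m]$ and $\St=\{0,1,2,3\}\times\K\times[m]$. We call the first coordinate of an input or state its \emph{class}. For distinct classes $d,c$ and $k\in\K$, the following table defines a label $h_{dc}(k)$ and a 0-1 matrix $\Gamma_{dc}^k$.
\begin{center}
\begin{tabular}{l|c|c}
case & $h_{dc}(k)$ & $\Gamma_{dc}^k$\\ \hline
$d=0$ or $c=0$ & $k$ & $I$\\
$(d,c)=(1,2)$ & $k$ & $I$\\
$(d,c)=(2,1)$ & $\pi^{-1}(k)$ & $I$\\
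$(d,c)=(1,3)$, $k$ on the left of $e$ & $e$ & $B_k$\\
$(d,c)=(3,1)$, $k$ on the right of $e$ & $e$ & $A_k\tr$\\
all other cases & $\bot$ & $0$
\end{tabular}
\end{center}
With four further output symbols $*_0,\dots,*_3$, we set
\[
f\bigl((c,i),(d,k,j)\bigr)=
\begin{cases}
*_c & \text{if }c=d,\\
(\{c,d\},h_{dc}(k)) & \text{if }c\ne d\text{ and }\Gamma_{dc}^k(j,i)=1,\\
(\{c,d\},\bot) & \text{otherwise.}
\end{cases}
\]
There are $O(mT)$ states and $O(T)$ outputs.

\emph{Step 4: the symmetrizers.} Only inputs of class $d$ can produce $*_d$. Suppose that $x'$ has class $c\ne d$ and that $U(\cdot|x')$ gives positive mass to a state of class $d$. For $x$ of class $d$ we then have $U_{x,x'}(*_d)>0=U_{x',x}(*_d)$. So in a symmetrizer every input uses only states of its own class.

Any $U$ with this property is described by the matrices
\[
X_k^d(i',j)=U\bigl((d,k,j)\mid(d,i')\bigr).
\]
If $x$ and $x'$ both have class $c$, then $U_{x,x'}$ and $U_{x',x}$ are the point mass at $*_c$. Now let $x=(c,i)$ and $x'=(d,i')$ with $c\ne d$. For a label $h\ne\bot$, the probability $U_{x,x'}(\{c,d\},h)$ is the entry $(i',i)$ of
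\[
\Sigma_{dc}(h)=\sum_{k:\,h_{dc}(k)=h}X_k^d\,\Gamma_{dc}^k .
\]
Likewise, $U_{x',x}(\{c,d\},h)$ is the entry $(i,i')$ of $\Sigma_{cd}(h)$. Both distributions put their remaining mass on $(\{c,d\},\bot)$. Therefore $U$ is a symmetrizer if and only if
\begin{equation}\label{sym}
\Sigma_{dc}(h)=\Sigma_{cd}(h)\tr\qquad\text{for all }c\ne d\text{ and all }h\ne\bot .
\end{equation}
For the pairs containing class $0$, this says that $X_k^1=X_k^2=X_k^3=(X_k^0)\tr$. Call this matrix $X_k$. The pair $\{1,2\}$ then gives \eqref{copy}, the pair $\{1,3\}$ gives \eqref{eqs}, and the pair $\{2,3\}$ gives no condition.

It remains to normalize. Put $\Lambda=\sum_{v=0}^p\kappa(Z_v)$. For the tuple \eqref{cone}, formed from \emph{any} assignment $Z$, the copies satisfy
\[
\sum_{k\in\K}X_k=\sum_Y\kappa(Y)\,(Y+Y\tr)=2\theta\Lambda J .
\]
They define a channel exactly when $\theta=1/(2m\Lambda)$. This channel is $U^Z$. The map $Z\mapsto U^Z$ is affine and injective, and (i) follows from Step~1.

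For an arbitrary assignment, \eqref{sym} can fail only at the labels $e$ of the given equations. There the discrepancy is $\theta$ times the difference of the two sides of \eqref{form}, or its transpose. The distance between two distributions is at most the sum of their absolute differences over all points but one. Since $\theta\le1$, we obtain (ii).

\emph{Step 5: the capacity of $W_q$.} Let the input be uniform on the four letters $(c,1)$. With probability $1/4$ it has the same class as the state, and the output identifies it. Otherwise the output leaves at most two candidates. The conditional entropy of the input is thus at most $3/4$, so the mutual information is at least $2-3/4$.
\end{proof}

Next we need a system that is unsolvable but has an assignment with a very small residual. We arrange $rm^2$ entries into one geometric sequence with ratio $1/m$. The identity $H^2=mI$ for a symmetric Hadamard matrix lets us multiply $m^2$ entries by $m$ with a constant number of summands.

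\begin{Lemma}\label{hard}
Let $m\in\{1,2,4,8,\dots\}$ and $r\ge1$. There is a matrix system of order $m$ and size at most $18r$ that has no solution but has an assignment with residual at most $(2m)^{-rm^2/4}$.
\end{Lemma}

\begin{proof}
For $m=1$, take $Z_v+Z_v=Z_{v-1}$ for $1\le v\le r$, and $Z_r=0$. The first $r$ equations force $Z_v=2^{-v}$, and this assignment has residual $2^{-r}$.

Let $m\ge2$, and let $H$ be the symmetric Hadamard matrix of order $m$ from Sylvester's construction. Write $H=H^+-H^-$, where $H^+$ and $H^-$ are 0-1 matrices with $H^++H^-=J$. Let $D$ have ones at the positions $(i,i-1)$, $2\le i\le m$, and zeros elsewhere. Let $E$ have a single one, at $(m,1)$. For $1\le v\le r$ we take unknowns $Z_v,P_v,Q_v,R_v,F_v,G_v$ and the equations
\begin{equation}\label{six}
\begin{aligned}
P_v&=H^+Z_v, & Z_vD\tr+Z_{v-1}E&=F_v,\\
Q_v&=H^-Z_v, & G_v&=DZ_v+E\tr F_v,\\
R_v&=H^+Q_v+H^-P_v,\qquad & G_v+R_v&=H^+P_v+H^-Q_v .
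\end{aligned}
\end{equation}
We add the equation $Z_rE=0$, which says that the last column of $Z_r$ vanishes. All equations have the form \eqref{form}, and the size is $17r+1$.

List the entries of $Z_1,\dots,Z_r$ column by column as $z_1,\dots,z_{rm^2}$, and let $z_0=Z_0(m,m)=1$. The matrix $F_v$ arises from $Z_v$ by shifting the columns one place to the right and inserting the last column of $Z_{v-1}$. It follows that $G_v$ has the entry $z_{t-1}$ where $Z_v$ has the entry $z_t$. The other four equations give
\[
G_v=H(P_v-Q_v)=H^2Z_v=mZ_v .
\]
Over the reals, \eqref{six} is therefore satisfied by exactly one tuple of matrices, the one with $z_t=m^{-t}$. It violates $Z_rE=0$, so the system has no solution.

We check that this tuple is an assignment. All entries are nonnegative, and the entries of $Z_v$ sum to at most $1/(m-1)\le1$. Hence the entries of $Z_v,P_v,Q_v,F_v,G_v$ are at most $1$. Distinct rows of $H$ differ in $m/2$ places, so
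\[
R_v=(H^+H^-+H^-H^+)Z_v=\tfrac m2(J-I)Z_v ,
\]
and the entries of $R_v$ are at most $m/(2(m-1))\le1$.

The residual is the sum of the last column of $Z_r$. It is at most
\[
m^{-(rm^2-m)}\le m^{-rm^2/2}\le(2m)^{-rm^2/4}. \qedhere
\]
\end{proof}

\begin{Theorem}\label{main}
There are absolute constants $c>0$ and $b_0$ such that, for all $a\ge4$, $b\ge b_0$ and $0<\lambda<1/4$,
\[
(1-4\lambda)\,a^{c\,a^2b}\le N_\lambda(a,b)\le K_\lambda\,a^{a^2b},
\]
where $K_\lambda$ depends only on $\lambda$. The lower bound holds for an explicit 0-1 AVC with $O(ab)$ states and $C_{av}\ge5/4$.
\end{Theorem}

\begin{proof}
The upper bound is Theorem~\ref{general}. Put $b_0=18c_0$ and $r=\lfloor b/b_0\rfloor\ge b/(2b_0)$. Let $m\ge1$ be the largest power of two with $4m\le a$. Then $m>a/8$ and $2m\ge\max\{2,a/4\}\ge a^{1/3}$.

Apply Lemma~\ref{realize} to the system of Lemma~\ref{hard}. The resulting AVC $\W$ has at most $a$ inputs, at most $b$ outputs and at most $mb$ states. It is not symmetrizable by (i), so (iii) and Theorem~\ref{CN} give $C_{av}(\W)\ge5/4$. By (ii) and \eqref{lower},
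\[
n_\lambda(\W)\ge(1-4\lambda)(2m)^{rm^2/4}\ge(1-4\lambda)\,a^{a^2b/(1536\,b_0)}. \qedhere
\]
\end{proof}

\begin{Remark}\mbox{}
\begin{enumerate}
\item Lemmas~\ref{height} and~\ref{coding} also give $n_\lambda(\W)\le a^{O(a|\St|)}$ for fixed $\lambda$. The channels above have $O(ab)$ states, so their exponent also has the largest possible order for their number of states.
\item Private randomness at the encoder does not avoid the lower bound. In the proof of \eqref{lower}, generate $S_j$ from an independent encoding of the message $j$ and use the joint convexity of $d$.
\item Common randomness hidden from the jammer does avoid it. Choose two codewords independently and uniformly over the letters $(c,1)$. Each output is compatible with at most two of these four letters, so one bit is transmitted with error at most $2^{-n}$.
\end{enumerate}
\end{Remark}

\section{Algorithmic Complexity of the Average Error Capacity}\label{complexity}

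In this section a 0-1 AVC is presented by the table of $f$, and we use Lemma~\ref{realize} with $m=1$. The construction then only requires counting and numbering summands, so it can be carried out in logarithmic space.

\begin{Theorem}\label{universal}
Given an integer matrix $A$ and an integer vector $w$ in binary notation, one can construct in polynomial time a 0-1 AVC with four inputs whose set of symmetrizers is affinely isomorphic to $\{z\in[0,1]^p:Az=w\}$. In particular, every rational polytope is affinely isomorphic to the set of symmetrizers of such an AVC.
\end{Theorem}

\begin{proof}
Let $K\ge1$ bound the binary lengths of all coefficients. Put $z_{0,0}=Z_0=1$ and $z_{v,0}=z_v$ for $1\le v\le p$. For $0\le v\le p$ and $1\le j\le K$, introduce an unknown $z_{v,j}$ with $z_{v,j}+z_{v,j}=z_{v,j-1}$. This forces $z_{v,j}=2^{-j}z_{v,0}\in[0,1]$.

Divide each equation of $Az=w$ by $2^K$, expand its coefficients in binary, and move negative terms to the other side. Both sides become sums of some of the $z_{v,j}$. We obtain a system of order $1$ and polynomial size, whose solution set is affinely isomorphic to the given set. Lemma~\ref{realize}(i) proves the first claim. Every rational polytope can be brought into the given form by translating, adding slack variables and rescaling.
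\end{proof}

\begin{Theorem}\label{pcomplete}
For 0-1 AVCs with four inputs, deciding whether $C_{av}>0$ is P-complete under logarithmic-space reductions. It remains P-hard under the promise that $C_{av}=0$ or $C_{av}\ge5/4$.
\end{Theorem}

\begin{proof}
Symmetrizability is a linear feasibility problem of polynomial size, so it can be decided in polynomial time \cite{Sch86}.

Evaluating a Boolean circuit with NOT and AND gates is P-complete \cite{L75}. We use the standard linear description of a circuit (cf.\ \cite{DLR79}). Take one unknown for each gate, and set the input gates equal to $0$ or $Z_0$. A gate $w=\neg u$ is expressed by $w+u=Z_0$. A gate $w=u\wedge v$ is expressed, with three new unknowns, by
\[
w+\sigma_1=u,\qquad w+\sigma_2=v,\qquad w+Z_0=u+v+\sigma_3 .
\]
By induction over the gates, this system has a unique solution, and in it every gate carries its Boolean value. Add the equation that the output gate is $0$, and apply Lemma~\ref{realize}. By Theorem~\ref{CN}, the resulting AVC has $C_{av}=0$ if the circuit outputs $0$, and $C_{av}\ge5/4$ if it outputs $1$.
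\end{proof}

We can now settle the range of validity of the criterion in \cite[Section~4]{BD}.

\begin{Corollary}
Every symmetrizable 0-1 AVC with at most three inputs has a uniform symmetrizer. For every $r\ge1$ there is a 0-1 AVC with four inputs and $O(r)$ states and outputs that has exactly one symmetrizer $U$, and each distribution $U(\cdot|x)$ has two positive entries with ratio $2^r$.
\end{Corollary}

\begin{proof}
The first claim is trivial for one input. For two and three inputs it was shown in the proof of Theorem~\ref{small} and in Lemma~\ref{cycle}. For the second claim, apply Lemma~\ref{realize} to the system $Z_v+Z_v=Z_{v-1}$, $1\le v\le r$. Its unique solution is $Z_v=2^{-v}$, so every $U^Z(\cdot|x)$ has the entries $\theta$ and $2^{-r}\theta$.
\end{proof}

An algorithm that searches only for uniform symmetrizers would report a capacity of at least $5/4$ for these channels, although their capacity is $0$. The statement in \cite{BD} that $C_{av}$ is computable on 0-1 AVCs is not affected, since the search can be replaced by linear programming.

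\section{Conclusion and Discussion}\label{conclusion}

Restricting to 0-1 AVCs makes the average error capacity computable, but it does not make the capacity accessible at moderate block lengths. With three inputs, symmetrizers are network flows, and a positive capacity guarantees a code of polynomial length. From four inputs on, a table can encode an arbitrary rational polytope, and it can fail to be symmetrizable by an exponentially small margin. The computability theorem of \cite{BD} can thus be supplemented by a polynomial-time test for positivity. It cannot be supplemented by a test in NC unless $\mathrm{P}=\mathrm{NC}$. Unconditionally, there is no polynomial-time procedure that writes down a codeword of a reliable deterministic code for every 0-1 AVC of positive capacity.

We have not optimized the constants in Theorem~\ref{main}. Its lower bound does not cover output alphabets with fewer than $b_0$ letters, and it would be interesting to know the growth of $N_\lambda(a,2)$. Our results concern the average error criterion. They do not decide whether the maximal error capacity of 0-1 AVCs, or equivalently the Shannon capacity of graphs, is computable.

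\end{document}
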